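# Minimax signal strength for structure identification in varying coefficient quantile regression with rough or vanishing error densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the signal strength needed for simultaneous variable selection and structure identification in varying coefficient quantile regression with ultra-high dimensional covariates and bounded sparsity. The coefficient functions have $\alpha$ derivatives. The error distribution has regularity $s\in(0,2]$ at the quantile of interest: $s=2$ corresponds to a Lipschitz density, $s=1$ needs no continuity of the density, and $s<1$ allows the density to vanish. Besides the usual terms involving $\log p$, the minimax thresholds contain the term $(n\log n)^{-\alpha s/(2\alpha+\min(s,1))}$. The upper and lower bounds agree up to constant factors over Sobolev classes, except in a narrow range of $p$ when $s\le1$. The upper bound is attained by perturbing the quantile level in local fits and removing the sampling noise with signed weights. This improves the selection consistency theorem of Honda, Ing and Wu in the signal strength, the range of $p$, and the class of error distributions.

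**Keywords:** Deconvolution; minimax lower bound; quantile regression; selection consistency; structure identification; varying coefficient models.

## 1 Introduction

We study how large the relevant components of a varying coefficient quantile regression model must be for its structure to be identified consistently. Let $n$ be the sample size and $p$ the number of covariates. Each coefficient function is split into a constant part $g_{cj}$ and a non-constant part $g_{vj}$, and the aim is to find all the non-zero parts.

Honda, Ing and Wu [8] proved that an adaptively weighted group Lasso (AWG-Lasso) does this consistently when the number of relevant covariates is bounded. Their Theorem 1 assumes two bounded derivatives, an error density that is Lipschitz near the quantile, $\log p=o(n^{1/5})$, and that every non-zero $|g_{cj}|$ and $\|g_{vj}\|$ is of larger order than
$$n^{-2/5}\{\log (p\vee n)\}^{1/2}.\tag{1}$$

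We keep the bounded sparsity and replace (1) with the minimax condition, for a much larger family of error distributions. Suppose that the coefficient functions have $\alpha\ge2$ derivatives. For $s\le1$, we assume that the conditional error distribution function moves away from the level $\tau$ at least like $|t|^{1/s}$ and at most like $|t|$. For $s>1$, we assume a density that is Hölder continuous of order $s-1$ at the quantile. Put $a=s\wedge1$, $\ell=\log p$, and
$$\rho_n=(n\log n)^{-\frac{\alpha s}{2\alpha+a}},\qquad r_c=\rho_n+\Big(\frac{\ell}{n}\Big)^{a/2},\qquad r_v=r_c+I\{s>1\}\Big(\frac{\sqrt\ell}{n}\Big)^{\frac{2\alpha}{4\alpha+1}}.\tag{2}$$
We show that $r_c$ and $r_v$ are the minimax thresholds for the constant and non-constant parts, with the qualifications stated in Section 3.

Under the smoothness conditions and range of $p$ in [8], these thresholds are $(\log p/n)^{1/2}$ and $n^{-4/9}(\log p)^{2/9}$. Suppose instead that continuity of the density is dropped and $\log p\le n^\iota$ with $\iota<1/5$. Then both thresholds equal $(n\log n)^{-2/5}$, which is still smaller than (1) and does not involve $p$. Vanishing densities, which [8] does not cover, are also solved at the exact rate.

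Variable selection in quantile varying coefficient models is considered in [14] and [19], and pointwise inference in [5]. For linear quantile models, [18] proves oracle properties of smoothed estimators with concave penalties. The recent paper [13] treats group selection under a Lipschitz density, with a squared group signal exceeding the group size times $n^{-1}\log p$. For spline groups, that requirement is again at least (1). Selection at nonparametric testing rates, like the last term of $r_v$, is known in Gaussian white noise; see [4], [10], and [2]. A rate-optimal test for median regression is given in [9], and irregular error distributions in fixed dimension are studied in [11]. A testing lower bound with the estimation exponent and a logarithmic factor appears in [20] for quantile instrumental variable models. We know of no earlier matching bounds for structure identification that contain $\rho_n$.

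The closest precedent for $\rho_n$ is the estimation of non-smooth functionals in Gaussian models. The rate $(n\log n)^{-\alpha/(2\alpha+1)}$ for the $L_1$ norm was attained in [12] and proved optimal over Nikolskii–Besov classes in [7]; see also [3]. We take two ideas from these papers: accepting a small polynomial increase in variance for a logarithmic decrease in bias, and comparing two priors that the noise makes indistinguishable. We also use grouped quantile equations in the manner of [1], random perturbation of a pivotal estimating equation as in [15], deconvolution kernels as in [17] and [6], and the Hessian estimator of [16]. The new difficulty is that the non-smooth map is unknown here, since it is determined by the error distribution. Lemma 2 handles all such maps at once by conditioning on the few observations near the quantile.

Section 2 defines the selector, and Section 3 states the results. Section 4 contains the assumptions and the proofs of the theorems. The supplement proves the technical results.

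We write $|\cdot|$ for the Euclidean norm of a vector, the cardinality of a finite set, or the length of an interval. The norm and inner product of $L_2[0,1]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Positive constants $c$ and $C$ depend only on the fixed parameters in the assumptions and on $\iota$. The relation $a_n\sim b_n$ means $c\le a_n/b_n\le C$. "With high probability" means with probability at least $1-Cn^{-10}$. Throughout, $n$ is sufficiently large.

## 2 Simultaneous variable selection and structure identification

### 2.1 Varying coefficient models

We observe $n$ independent copies of $(Y,\boldsymbol X,Z)$, where $\boldsymbol X\in R^p$, $Z\in[0,1]$, and
$$Y=\sum_{j=1}^pX_jg_j(Z)+\epsilon,\qquad \mathrm P(\epsilon\le0\mid \boldsymbol X,Z)=\tau .$$
Let $g_{cj}=\int_0^1g_j$ and $g_{vj}=g_j-g_{cj}$. As in [8], the target is $\mathcal S^0=(\mathcal S^0_c,\mathcal S^0_v)$ with
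$$\mathcal S_c^0=\{j\mid g_{cj}\ne0\},\qquad \mathcal S_v^0=\{j\mid g_{vj}\not\equiv0\}.$$

The selector uses $\alpha$, $s$, a bound $M$ on the number of relevant covariates, and the constant $C_0$ in the assumptions. If $s>1+1/(2\alpha)$, we run it with $s=1+1/(2\alpha)$. Set
$$L=\lceil(n\log n)^{a/(2\alpha+a)}\rceil,\qquad h=L^{-\alpha}.$$
The remaining parameters are chosen as follows.

- If $s>1$, take $\gamma=\alpha(s-1)$, $N=L\lceil L^{s-1}\rceil$, $b=h$, and $D=\lceil(n^2/\ell)^{1/(4\alpha+1)}\rceil$.
- If $s\le1$, take a fixed $\gamma\in(0,1/4)$ with $\ell\le L^{1-4\gamma}$, and set $N=D=L$ and $b=hL^\gamma$. Such a $\gamma$ exists under the condition of Theorem 1(i).

In both cases $0<\gamma\le1/2$, and we put $H=L^{\gamma/8}$. The equal partitions of $[0,1]$ into $L$ and $N$ intervals give the *coarse* and *fine* cells.

Split the sample into six parts of size $\lfloor n/6\rfloor$. A computation on a cell $I$ uses the first $T=\lfloor n|I|/(20C_0)\rfloor$ observations of the relevant part that have $Z\in I$. If there are fewer, the selector returns the empty model.

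### 2.2 Local fits at perturbed quantile levels

Fix a non-empty $A\subset\{1,\dots,p\}$ with $|A|\le2M$, and a cell $I$. Let $\boldsymbol B_I$ consist of the Legendre polynomials of degree less than $\alpha$, orthonormal for the uniform distribution on $I$. Put $\boldsymbol W=\boldsymbol X_A\otimes\boldsymbol B_I(Z)$. We identify $\theta\in R^{\alpha|A|}$ with the corresponding vector of polynomials on $I$.

The vector $\boldsymbol W$ lies in a fixed cube. Divide this cube into $k_0$ cubes of diameter at most $c_1$, where $c_1$ is a small constant chosen in the proof of Lemma 1. Put $m=\lfloor c_1T/k_0\rfloor$. Each small cube containing at least $m$ of the $T$ observations supplies one group, formed by its first $m$ observations. Call the groups $G_1,\dots,G_d$, and let
$$\widehat F_k(t;\theta)=m^{-1}\sum_{i\in G_k}I\{Y_i-\boldsymbol W_i^T\theta\le t\}.$$
For $u\in R^d$, define
$$Q(\theta;u)=\inf\big\{t\ge0\ \big|\ \widehat F_k(-t;\theta)-t^{1/a}\le\tau+u_k\le\widehat F_k(t;\theta)+t^{1/a}\text{ for all }k\big\}.\tag{3}$$
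Let $\widehat\theta(u)$ be the first minimizer of $Q(\cdot\,;u)$, in a fixed order, over the grid $\Theta=([-C_0,C_0]\cap n^{-1}\mathbb Z)^{\alpha|A|}$. Thus group $k$ is fitted at level $\tau+u_k$.

We choose $u$ at random. Fix a smooth even function $\kappa_0\ge0$ supported in $[-1/4,1/4]$ with $\int\kappa_0^2=1$. With $K=(\log H)/(2k_0)$, let
$$\kappa_*(u)=\frac1{2\pi}\int e^{-iux}\,(\kappa_0*\kappa_0)(x/\sqrt K)\,e^{x^2/2}\,dx.$$
Independently for each coarse cell, draw independent $U_1,\dots,U_d$ from the uniform distribution on $[-e^K,e^K]$. Using the first part of the sample, set
$$\sigma=\{\tau(1-\tau)/m\}^{1/2},\qquad \widetilde\theta=\widehat\theta(\sigma U),\qquad w=\prod_{k=1}^d\frac{\kappa_*(U_k)}{\mathrm E\,\kappa_*(U_k)}.$$
The weight $w$ has mean one and may be negative. On each fine cell, compute the unperturbed fit $\overline\theta=\widehat\theta(0)$ from the second part.

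### 2.3 The selector

If $s\le1$, let $\mathcal N$ be the identity map. If $s>1$, use the third part of the sample on each fine cell to form
$$\widehat S(\vartheta)=\frac1T\sum_i\boldsymbol W_i\big(\tau-I\{Y_i\le \boldsymbol W_i^T\vartheta\}\big),\qquad \widehat\Sigma(\vartheta)=\frac1{2hT}\sum_i\boldsymbol W_i\boldsymbol W_i^TI\{|Y_i-\boldsymbol W_i^T\vartheta|\le h\}.$$
In this case, put $\mathcal N(\vartheta)=\vartheta+\widehat\Sigma(\vartheta)^{-1}\widehat S(\vartheta)$ if $\lambda_{\min}(\widehat\Sigma(\vartheta))\ge C_0^{-3}/2$, and $\mathcal N(\vartheta)=\vartheta$ otherwise.

For a fine cell $I'$ inside a coarse cell $I$, a prime denotes restriction of a polynomial from $I$ to $I'$. The estimator of $(g_j)_{j\in A}$ on $I'$ is
$$\widehat g=\mathcal N(\overline\theta)+\Pi_b\big[w\{\mathcal N(\widetilde\theta')-\mathcal N(\overline\theta)\}\big],\tag{4}$$
where $\Pi_b$ projects coefficient vectors onto the centered Euclidean ball of radius $b$. The other three parts of the sample, with new draws of $U$, give an independent copy $\widehat g^{\,\dagger}$.

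Let $P_D$ be the orthogonal projection onto the piecewise polynomials of degree less than $\alpha$ on $D$ equal intervals that have integral zero. For a sufficiently large constant $C_1$, define
$$\widehat{\mathcal S}_c(A)=\Big\{j\in A\ \Big|\ \Big|\int_0^1\widehat g_j\Big|>C_1r_c\Big\},\qquad \widehat{\mathcal S}_v(A)=\big\{j\in A\ \big|\ \langle P_D\widehat g_j,P_D\widehat g_j^{\,\dagger}\rangle>C_1^2r_v^2\big\}.\tag{5}$$
Call a set $A$ with $|A|\le M$ *stable* if $\widehat{\mathcal S}_c(A')\cup\widehat{\mathcal S}_v(A')\subset A$ for every $A'\supset A$ with $|A'|\le2M$. The selector is $\widehat{\mathcal S}=(\widehat{\mathcal S}_c(A),\widehat{\mathcal S}_v(A))$ for the first stable $A$. It is empty if no stable set exists.

## 3 Consistency results

### 3.1 Selection consistency

Let $\mathcal P(x,y)$ be the class of distributions that satisfy Assumptions A1–A5 of Section 4 and
$$|g_{cj}|\ge x\quad(j\in\mathcal S_c^0),\qquad \|g_{vj}\|\ge y\quad(j\in\mathcal S_v^0).$$
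The assumptions bound the $L_q$ norms of $g_j^{(\alpha)}$ for a fixed $q\in[6,\infty]$. They impose no moment condition on the errors, and no smoothness in $z$ on the design or the error distribution. In Theorem 1, the number $\ell$ in (2) may be any number with $1\vee\log p\le\ell\le n$.

**Theorem 1** *(i) Suppose that $s>1$, or that $s\le1$ and $\ell\le n^\iota$ for a fixed $0<\iota<s/(2\alpha+s)$. Then there is a constant $C$ such that*
$$\sup_{\mathrm P\in\mathcal P(Cr_c,Cr_v)}\mathrm P(\widehat{\mathcal S}\ne\mathcal S^0)\le C(e^{-\ell}+n^{-1}).$$
*(ii) For $s\le1$ and every admissible $\ell$, a simpler selector satisfies the same bound over $\mathcal P(C\bar r,C\bar r)$, where $\bar r=n^{-\alpha s/(2\alpha+s)}+(\ell/n)^{s/2}$.*

### 3.2 Necessity of the signal conditions

Each threshold is necessary even when all components of the other kind are large.

**Theorem 2** *Let $p\to\infty$, $\ell=\log p\le n$, and $C_0\ge2^{2+1/a}/\{\tau\wedge(1-\tau)\}$. If $1\le s<1+1/(2\alpha)$, assume also that $q<\infty$. Then there is $c>0$ such that, both for $\mathcal P=\mathcal P(cr_c,1/4)$ and for $\mathcal P=\mathcal P(1/4,cr_v)$,*
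$$\liminf_{n\to\infty}\ \inf_{\widetilde{\mathcal S}}\ \sup_{\mathrm P\in\mathcal P}\mathrm P(\widetilde{\mathcal S}\ne\mathcal S^0)\ge\frac12 .$$
*The infimum is over all selectors, including randomized ones.*

Taking $\alpha=2$ in the two theorems gives a direct comparison with (1).

**Corollary 1** *Under the conditions of Theorem 2 with $\alpha=2$, the minimax thresholds are as follows, up to constant factors.*

| Error regularity | Range of $p$ | Constant parts | Non-constant parts |
|---|---|---|---|
| $5/4\le s\le2$ | $\log p\le n^{1/5}$ | $(\log p/n)^{1/2}$ | $n^{-4/9}(\log p)^{2/9}$ |
| $1<s<10/9$ | $\log p=O(\log n)$ | $(n\log n)^{-2s/5}$ | the same |
| $0<s\le1$ | $\log p\le n^\iota,\ \iota<s/(4+s)$ | $(n\log n)^{-2s/(4+s)}$ | the same |
| $0<s\le2$ | $n^{a/(4+a)}\le\log p=o(n)$ | $(\log p/n)^{a/2}$ | the same |

For general $\alpha$ and polynomially growing $p$, the constant parts are identified at the parametric threshold exactly when $s\ge1+1/(2\alpha)$. The non-constant parts are identified at the testing threshold exactly when $s\ge1+1/(4\alpha+1)$.

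The selector also supplies weights for AWG-Lasso. Give weight zero to the selected components and weight one to the others. On the event $\widehat{\mathcal S}=\mathcal S^0$, these weights satisfy conditions (13) and (14) of [8].

The results have the following limits.

- For $s\le1$, the bounds match when $\log p\le n^\iota$ with $\iota<s/(2\alpha+s)$, and when $\log p\ge n^{s/(2\alpha+s)}$. Between these ranges they may differ by a factor of order at most $(\log n)^{\alpha s/(2\alpha+s)}$.
- For $q=\infty$ and $1\le s<1+1/(2\alpha)$, we do not claim that $\rho_n$ is necessary.
- We assume bounded covariates, while [8] permits a slowly growing bound. We do not treat additive models.
- The selector is not adaptive. Like the exhaustive criterion in Theorem 2 of [8], it searches over subsets. The search is polynomial in $n$ and $p$ for fixed $M$ and $\alpha$, but is much more costly than a Lasso.

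## 4 Proofs of the main theorems

Fix $\tau\in(0,1)$, integers $M\ge2$ and $\alpha\ge2$, $q\in[6,\infty]$, $s\in(0,2]$, and $C_0\ge1$. Write $F(t)=\mathrm P(\epsilon\le t\mid\boldsymbol X,Z)$.

**Assumption A1:** The set $\mathcal J=\{j\mid g_j\not\equiv0\}$ has at most $M$ elements.

**Assumption A2:** Each $g_j^{(\alpha-1)}$ is absolutely continuous, and $\|g_j\|_\infty+\|g_j^{(\alpha)}\|_{L_q}\le C_0$.

**Assumption A3:** We have $\max_j|X_j|\le C_0$, and $Z$ has a density between $1/C_0$ and $C_0$.

**Assumption A4:** There is a function $f_-=f_-(\boldsymbol X,Z)\in[0,C_0]$ such that, almost surely,
$$f_-|t|^{1/a}\le|F(t)-\tau|\le C_0|t|\qquad\text{for }|t|\le1/C_0.$$
If $s>1$, then $F$ also has a density $f$ on this interval, with $|f(t)-f(0)|\le C_0|t|^{s-1}$.

**Assumption A5:** For every non-empty $A\supset\mathcal J$ with $|A|\le2M$, almost surely $\lambda_{\min}(\mathrm E\{f_-\boldsymbol X_A\boldsymbol X_A^T\mid Z\})\ge1/C_0$.

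A bounded density that is at least a constant multiple of $|t|^k$ near zero satisfies Assumption A4 with $s=1/(k+1)$. The density assumption of [8] gives $s=2$. Our Assumption A5 is a population form, conditional on $Z$, of the lower eigenvalue condition B2' of [8].

For the upper bounds we may assume $s\le1+1/(2\alpha)$. Indeed, for $s>1$ the classes decrease in $s$, and $\rho_n\le(\ell/n)^{1/2}$ at $s=1+1/(2\alpha)$.

We also extend each part of the sample to an infinite i.i.d. sequence. The first $T$ observations in a cell are then i.i.d. from the law given $Z\in I$, independently across disjoint cells. By Chernoff's inequality, the extension changes the selector with probability at most $CNe^{-cn/N}\le C/n$. All upper bound arguments refer to the extended sample.

The following proposition is proved in the supplement.

**Proposition 1** *Suppose that Assumptions A1–A5 and the condition of Theorem 1(i) hold. Let $A\supset\mathcal J$, $|A|\le2M$, and $j\in A$. Then $\widehat g_j-g_j=\beta_j+\zeta_j$, where $\|\beta_j\|\le C\rho_n$ almost surely and*
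$$\mathrm E\exp\langle\phi,\zeta_j\rangle\le\exp(C\nu^2\|\phi\|^2)\qquad\text{for all }\phi\in L_2[0,1].\tag{6}$$
*Here $\nu^2=1/n$ if $s>1$, and $\nu^2=b^2/L$ if $s\le1$.*

**Proof of Theorem 1)** (i) The choices in Section 2.1 give
$$\nu^2\ell\le Cr_c^2,\qquad \nu^2\sqrt{D\ell}+D^{-2\alpha}\le Cr_v^2.\tag{7}$$
For $s>1$, this follows by substitution. For $s\le1$, use $\ell\le L$, $h\sim\rho_n$, and $\nu^2\sqrt{L\ell}=h^2L^{2\gamma}\sqrt{\ell/L}\le h^2$.

Put $t=(2M+1)\ell$, and fix $(A,j)$ as in Proposition 1. By (6) with constant $\phi$ and by (7),
$$\Big|\int_0^1\widehat g_j-g_{cj}\Big|\le Cr_c\tag{8}$$
with probability at least $1-2e^{-t}$.

Next write $P_D\widehat g_j=\mu+\beta+\zeta$ and $P_D\widehat g_j^{\,\dagger}=\mu+\beta^\dagger+\zeta^\dagger$, where $\mu=P_Dg_j$ and the other terms are projections of those in Proposition 1. The range of $P_D$ has dimension at most $\alpha D$. Apply (6) on a $1/2$-net of its unit sphere, and then to each copy conditionally on the other. With probability at least $1-Ce^{-t}$, this gives
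$$\|\zeta\|\le C\nu\sqrt{D+t},$$
$$|\langle\mu+\beta+\zeta,\zeta^\dagger\rangle|\le C\nu\sqrt t\,\|\mu+\beta+\zeta\|,\qquad |\langle\zeta,\mu+\beta^\dagger\rangle|\le C\nu\sqrt t\,\|\mu+\beta^\dagger\|.$$
Also $|\langle\mu+\beta,\mu+\beta^\dagger\rangle-\|\mu\|^2|\le C(\|\mu\|\rho_n+\rho_n^2)$. Hence (7) yields
$$\big|\langle P_D\widehat g_j,P_D\widehat g_j^{\,\dagger}\rangle-\|\mu\|^2\big|\le\tfrac12\|\mu\|^2+Cr_v^2.\tag{9}$$
Taylor's formula gives $\|\mu-g_{vj}\|\le CD^{-\alpha}\le Cr_v$, and $\mu=0$ when $g_{vj}\equiv0$.

There are at most $Cp^{2M}$ pairs $(A,j)$. Thus (8) and (9) hold for all of them with probability at least $1-Ce^{-\ell}$. Take $C_1$ in (5) large, and then take the constant in the signal condition larger. On this event,
$$(\widehat{\mathcal S}_c(A),\widehat{\mathcal S}_v(A))=\mathcal S^0\qquad\text{for all }A\supset\mathcal J\text{ with }|A|\le2M.\tag{10}$$
In particular, $\mathcal J$ is stable. If $A$ is any stable set, then (10) applied to $A\cup\mathcal J$ shows that $\mathcal J\subset A$. A second application of (10) gives $\widehat{\mathcal S}=\mathcal S^0$.

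(ii) Use $L=\lceil n^{s/(2\alpha+s)}\rceil$ cells, and take $\widehat g=\widehat\theta(0)$ on each. By (14) and Lemma 1 in the supplement, and Jensen's inequality,
$$\|\widehat g_j-g_j\|^2\le CL^{-2\alpha}+C\Big(L^{-1}\sum_IR_I^2\Big)^s.$$
The $R_I$ are independent and satisfy $\mathrm E\exp(cnR_I^2/L)\le C$. Therefore $L^{-1}\sum_IR_I^2\le C(L+t)/n$ with probability at least $1-e^{-t}$, and then $\|\widehat g_j-g_j\|\le C\bar r$. Replace (5) by thresholding $|\int\widehat g_j|$ and $\|\widehat g_j-\int\widehat g_j\|$ at $C_1\bar r$. The union bound again gives (10), and the same stability rule completes the proof. ∎

**Proof of Theorem 2)** It suffices to treat each term of (2) separately and to use the largest one for each $n$. The term $\rho_n$ can be omitted when $s\ge1+1/(2\alpha)$.

For each term we construct two priors. With probability tending to one, they generate members of the class whose structures lie in two disjoint sets. We show that the resulting laws of the data have total variation distance $o(1)$. Every selector then has maximal error probability at least $1/2-o(1)$.

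*Step 1: a family of distributions.* Let $Z$ be uniform, $X_1=1$, and $X_2,\dots,X_p$ be symmetric signs, all independent. Put $\mu_0=\{\tau\wedge(1-\tau)\}/4$. Take a continuous strictly increasing function $\Gamma:[-1,1]\to[-2,2]$ and a number $u$ with $|u|\le1/2$. Both may depend on $(\boldsymbol X,Z)$.

Define the conditional law of $Y^0$ as the sum of three measures:

- the image under $\Gamma$ of $\mu_0$ times Lebesgue measure on $[-1,1]$;
- an atom at $-3$ of mass $\tau-\mu_0(1+u)$;
- an atom at $3$ of mass $1-\tau-\mu_0(1-u)$.

Then $\mathrm P(Y^0\le\Gamma(y)\mid\boldsymbol X,Z)=\tau+\mu_0(y-u)$, so the $\tau$-th quantile is $\Gamma(u)$. Let $\mathrm E_0$ denote expectation under $u\equiv0$ with the same $\Gamma$. The likelihood ratio with respect to that law is
$$1+u\,\psi(Y^0),\qquad\text{where }|\psi|\le1\text{ and }\mathrm E_0\{\psi(Y^0)\mid\boldsymbol X,Z\}=0.\tag{11}$$
Explicitly, $\psi(-3)=-\mu_0/(\tau-\mu_0)$, $\psi(3)=\mu_0/(1-\tau-\mu_0)$, and $\psi=0$ elsewhere.

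We use two kinds of $\Gamma$:
$$\Gamma_1(y)=\operatorname{sign}(y)|y|^a,\qquad \Gamma_2(y)=y+B^s\chi\,\omega(y/B-y_0).$$
Here $0<B\le1$, $0\le\chi\le1$, and $y_0\in R$. The function $\omega$ is smooth, equals $0$ on $(-\infty,0]$ and $1$ on $[\pi,\infty)$, and satisfies $0\le\omega'\le1$ and $|\omega''|\le1$. With $\Gamma_1$ we require $|\Gamma_1(u)|\le1/2$.

In both cases the range of $\Gamma$ contains $[\Gamma(u)-1/2,\Gamma(u)+1/2]$. For $y$ in the preimage of this interval,
$$a|y-u|\le|\Gamma(y)-\Gamma(u)|\le2|y-u|^a.$$
If $s>1$, the density at $\Gamma(y)$ is $\mu_0/\Gamma'(y)$, where $\Gamma'\ge1$ and $|\Gamma'(y)-\Gamma'(u)|\le|y-u|^{s-1}$. Hence Assumptions A3–A5 hold with $f_-=2^{-1/a}\mu_0$.

*Step 2: the terms involving $p$.* Use $\Gamma_1$ and $Y=Y^0$. Under the first prior, $u=0$. Under the second, choose $j$ uniformly from $\{2,\dots,p\}$ and set $u=X_j\Gamma_1^{-1}(g(Z))$, where $g$ may be random. Then $g_j=g$ is the only non-zero coefficient. If $g^\dagger$ is an independent copy of $g$, then (11) bounds the chi-squared divergence by
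$$\frac1{p-1}\,\mathrm E\exp\big\{n\,\mathrm E_0(\psi^2)\,\langle\Gamma_1^{-1}(g),\Gamma_1^{-1}(g^\dagger)\rangle\big\}.\tag{12}$$

For $g=c(\ell/n)^{a/2}$ and for $g(z)=c(\ell/n)^{a/2}(z-1/2)$, the quantity (12) is at most $p^{1/2}/(p-1)$ when $c$ is small. This gives the term $(\ell/n)^{a/2}$ in both thresholds.

If $s>1$, fix a smooth non-zero $\phi_0$ compactly supported in $(0,1)$, with $|\phi_0|\le1$ and $\int\phi_0=0$. Let $g(z)=cD^{-\alpha}\sum_{k=0}^{D-1}\pm\phi_0(Dz-k)$ with independent symmetric signs. Then Assumption A2 holds for small $c$, $\int g=0$, and $\|g\|\sim D^{-\alpha}$. Since $\cosh x\le e^{x^2/2}$, the quantity (12) is at most
$$(p-1)^{-1}\exp(c^4n^2D^{-4\alpha-1}/2)\le(p-1)^{-1}e^{c^4\ell/2}\to0.$$
This gives the last term of $r_v$.

*Step 3: the term $\rho_n$.* Take $L$ as in Section 2.1 and $B=cL^{-\alpha/a}$. Then $B^s\sim\rho_n$ and $nB^2/L\le c^2/\log n$. Choose smooth functions $\phi$ and $\chi$ with values in $[0,1]$, compactly supported in $(0,1)$, such that $\chi\not\equiv0$ and $\phi=1$ on the support of $\chi$. Let $\phi_L$ and $\chi_L$ be their rescaled copies repeated over the $L$ cells.

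Let $\kappa$ be the probability density of Section S.2. It has rapidly decreasing tails, and $\kappa(0)$ and $\kappa(\pi)$ are positive. Let $V$ be an odd multiple of $\pi/2$, with $V\sim B^{-1/2}$ if $s\ge1$ and $V\sim B^{-(1-s)/2}$ if $s<1$.

Draw $v_I$ independently over the cells, with probabilities proportional to $\kappa(v)$. The *even prior* uses the points of $2\pi\mathbb Z$ in $(-V,V)$, and the *odd prior* uses those of $\pi+2\pi\mathbb Z$. For $Z\in I$, set
$$u=B\phi_L(Z)v_I,\qquad \Gamma(y)=y+B^s\chi_L(Z)\,\omega\big(y/B-\pi I\{X_2=-1\}\big).$$
The function $\Gamma$ does not depend on the $v_I$. The conditional quantile of $Y^0$ is $q_1(Z)+X_2q_2(Z)$, where on $I$
$$q_1=B\phi_Lv_I+\tfrac12B^s\chi_L\{\omega(v_I)+\omega(v_I-\pi)\},\qquad q_2=\tfrac12B^s\chi_LI\{v_I=\pi\}.$$

Both functions tend to zero uniformly. If $s<1$, then $BV=o(B^s)$, so $\|q_k^{(\alpha)}\|_\infty\le CB^sL^\alpha=Cc^s$. If $s\ge1$, then with probability tending to one
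$$\|q_k^{(\alpha)}\|_{L_q}\le CBL^\alpha\Big\{L^{-1}\sum_I(1+|v_I|)^q\Big\}^{1/q}\le Cc.$$
The last step uses Chebyshev's inequality and the uniformly bounded moments of the priors.

Under the even prior, $q_2\equiv0$. Under the odd prior, a fixed positive fraction of the cells has $v_I=\pi$ with probability tending to one, and then $\int q_2\ge c'\rho_n$. Since $q_2$ vanishes on a set of fixed positive measure, we also have $\|q_2-\int q_2\|\ge c''\rho_n$.

Set $Y=Z+1/2+X_2g^0(Z)+Y^0$. For small $c$, Assumptions A1 and A2 hold with probability tending to one.

- With $g^0(z)=z-1/2$, the priors disagree on whether $2\in\mathcal S_c^0$, and all non-zero non-constant parts have norm at least $1/4$.
- With $g^0\equiv1$, they disagree on whether $2\in\mathcal S_v^0$, and all non-zero constant parts exceed $1/4$.

Finally, condition on the covariates. With probability tending to one, each cell contains at most $2n/L$ observations. Both conditional mixtures are products over the cells. By (11), the likelihood ratio in a cell is
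$$\Lambda(v)=\prod_{i:Z_i\in I}\{1+B\phi_L(Z_i)\psi(Y_i^0)v\}.\tag{13}$$
Lemma 4 in Section S.2 shows that the two mixtures in one cell have total variation distance $O(n^{-2})$. The sum over the $L$ cells is $o(1)$, as required. ∎

# Supplement

## S.1 Technical results for Theorem 1

We prove three lemmas and then Proposition 1. Fix a non-empty $A\supset\mathcal J$ with $|A|\le2M$.

For a cell $I$, let $\theta_I^*\in\Theta$ be the coefficient vector of the $L_2(I)$ projection of $(g_j)_{j\in A}$, rounded toward zero. Put
$$e_I=n^{-1}+|I|^{\alpha-1/6}\sum_{j\in\mathcal J}\|g_j^{(\alpha)}\|_{L_6(I)}.$$
Taylor's formula and Hölder's inequality show that $\theta_I^*$ approximates $(g_j)_{j\in A}$ uniformly on $I$ within $Ce_I$. For each partition into $L'$ equal cells that we use,
$$\frac1{L'}\sum_Ie_I^6\le C(L')^{-6\alpha}.\tag{14}$$
Assumptions A3 and A5 give $|\boldsymbol W|\le C$ and
$$\mathrm E\{f_-(\boldsymbol W^Tv)^2\mid Z\in I\}\ge C_0^{-3}|v|^2.\tag{15}$$

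The *label* of an observation is the small cube containing its $\boldsymbol W$. Given all labels, the groups are independent and the observations in each are i.i.d. Let $F_k$ be the distribution function of the errors in $G_k$ given the labels, and let $\mathbb F_k$ be its empirical version. Then $F_k(0)=\tau$. Define
$$\xi_k=\mathbb F_k(0)-\tau,\qquad \Xi=\max_k\sup_y\big\{\tfrac12|F_k(y)-\tau|-|\mathbb F_k(y)-\mathbb F_k(0)|\big\}\ge0.$$
Let $\mathcal E$ be the event that every small cube of probability at least $2c_1/k_0$, given $Z\in I$, supplies a group.

**Lemma 1** *We have $\mathrm P(\mathcal E^c)\le Ce^{-cT}$ and $\mathrm P(\Xi>x)\le Ce^{-cTx}$. On $\mathcal E$, simultaneously for all $u$,*
$$Q(\theta_I^*;u)+|\widehat\theta(u)-\theta_I^*|\le C(e_I+|u-\xi|^a+\Xi^a).\tag{16}$$
*Moreover, $|\widehat\theta(0)-\theta_I^*|\le C(e_I+R_I^a)$ for a variable $R_I\ge0$ that depends only on the observations in $I$ and satisfies $\mathrm P(R_I>x)\le Ce^{-cTx^2}$.*

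**Proof of Lemma 1)** The first bound is Chernoff's inequality.

For the second, write $\epsilon_i=F_k^{-1}(V_i)$ with uniform $V_i$, enlarging the probability space if necessary. Treat the two sides of $\tau$ separately. It is enough to bound $\sup_y\{y/2-\mathbb U(y)\}$, where $\mathbb U$ is the empirical distribution function of $m$ uniform variables. If $y/2-\mathbb U(y)>x$, then $j=\lfloor y/x\rfloor\ge2$ and $\mathbb U(jx)<jx/2$. For a given $j$, this has probability at most $e^{-mjx/8}$. Summing over $j$ gives the claim when $mx\ge1$, and the claim is trivial otherwise.

We next show that, for each unit vector $v$, some small cube has all three of the following properties:

- its probability is at least $2c_1/k_0$;
- the conditional mean of $f_-$ on it is at least $c_1$;
- $|\boldsymbol W^Tv|\ge c_1$ throughout the cube.

The cubes that fail one of these contribute at most $C(c_1+c_1^2)$ to the left side of (15). We fix $c_1<1$ so small that this is less than $C_0^{-3}$, which proves the assertion. By convexity, $\boldsymbol W^Tv$ has constant sign on such a cube.

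The residuals at $\theta_I^*$ differ from the errors by at most $e=Ce_I$. Thus, for $t\ge e$,
$$\widehat F_k(-t;\theta_I^*)\le\mathbb F_k(0)\le\widehat F_k(t;\theta_I^*).$$
It follows that $Q(\theta_I^*;u)\le t_0$, where $t_0=e+|u-\xi|^a$. Hence the inequalities in (3) hold for $\widehat\theta(u)$ at $t=2t_0$.

Put $\Delta=\widehat\theta(u)-\theta_I^*$ and $y=c_1|\Delta|-3t_0$. We may assume $y>0$. On $\mathcal E$, choose the group $k$ associated with $v=\Delta/|\Delta|$.

- If $\boldsymbol W^Tv>0$ on its cube, then $\widehat F_k(-2t_0;\widehat\theta(u))\ge\mathbb F_k(y)$.
- Otherwise, $\widehat F_k(2t_0;\widehat\theta(u))\le\mathbb F_k(-y)$.

For the corresponding sign, (3) gives $|\mathbb F_k(\pm y)-\mathbb F_k(0)|\le Ct_0^{1/a}$. Assumption A4 and the definition of $\Xi$ now imply
$$\tfrac12c_1(y\wedge C_0^{-1})^{1/a}\le Ct_0^{1/a}+\Xi.$$
Since $\Theta$ is bounded, $y\le C(y\wedge C_0^{-1})$, and (16) follows.

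For the last statement, take $R_I=|\xi|+\Xi+I\{\mathcal E^c\}$. This variable is bounded. Its tail bound follows from Hoeffding's inequality and the first two claims. ∎

From now on let $\delta=hL^{\gamma/2}$. On a coarse cell,
$$K\sim\log n,\qquad \sigma/\sqrt K\sim h^{1/a},\qquad(\sigma H)^a=o(\delta),\qquad KH^3(m^{-1/2}+\delta)\to0.\tag{17}$$
The last relation uses $\alpha\ge2$ and $\gamma\le1/2$. Section S.2 gives $|w|\le CH$, and $|U|\le H/2$ by the definition of $K$.

The next lemma is the main step. The noise level of a local fit is $\sigma^a$. Under the signed weight, the fit behaves as if that level were only $h\sim(\sigma/\sqrt{\log n})^a$. The function $G$ below need not be continuous.

**Lemma 2** *There is a constant $C_2$ with the following properties on every coarse cell with $e_I\le\delta$. First, $|\widetilde\theta-\theta_I^*|\le C_2\delta$ with high probability. Second, let $G$ be a non-random vector-valued function on $\Theta$, bounded by a constant, and let $\Omega\ge1/n$. If*
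$$|G(\theta)|\le\Omega\Big(1+\frac{|\theta-\theta_I^*|}{e_I+h}\Big)^2\qquad\text{whenever }|\theta-\theta_I^*|\le C_2\delta,$$
*then $|\mathrm E\{wG(\widetilde\theta)\}|\le C\Omega$.*

**Proof of Lemma 2)** Choose $C_2$ so that the right side of (16) is less than $C_2\delta$ whenever $\Xi^a\le h$ and $|u-\xi|\le2\sigma H$. By Lemma 1, (17), and Hoeffding's inequality, these conditions and $\mathcal E$ hold with high probability for $u=\sigma U$. This proves the first claim.

*Step 1: separating the observations near the quantile.* Use the uniform variables $V_i$ from the previous proof. Put $\lambda=C_3\delta$, where $C_3$ is large relative to $C_2$. Call an observation *low* if $V_i\le\tau(1-\lambda)$, *high* if $V_i>\tau+(1-\tau)\lambda$, and *near* otherwise. By Assumption A4, low errors are at most $-\tau\lambda/C_0$, and high errors are at least $(1-\tau)\lambda/C_0$.

Let $\mathcal G$ be generated by the labels, the indices of the near observations, and their values. Let $m_k$ be the number of observations in $G_k$ that are not near. Given $\mathcal G$, the numbers $N_k$ of low observations are independent $\mathrm{Bin}(m_k,\tau)$ variables. Write
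$$\bar\xi_k=\frac{N_k-\tau m_k}{m\sigma},\qquad \xi_k^\circ=\frac1m\sum_{i\in G_k\text{ near}}(I\{\epsilon_i\le0\}-\tau).$$
Then $\xi=\sigma\bar\xi+\xi^\circ$, and $\xi^\circ$ is $\mathcal G$-measurable.

*Step 2: an exact representation.* Let $\widehat\theta_{\rm loc}(u)$ be the first minimizer of $Q(\theta;u)\wedge C_2\delta$ over those $\theta\in\Theta$ with $|\theta-\theta_I^*|\le C_2\delta$. It involves $\widehat F_k(t;\theta)$ only for such $\theta$ and for $|t|\le C_2\delta$.

For large $C_3$, every low observation is counted in these values of $\widehat F_k$, and no high observation is counted. Hence $\widehat F_k(t;\theta)-\tau-u_k$ equals $\sigma\bar\xi_k-u_k$ plus a $\mathcal G$-measurable function of $(t,\theta)$. It follows that
$$\widehat\theta_{\rm loc}(u)=\Phi(u/\sigma-\bar\xi)$$
for a $\mathcal G$-measurable function $\Phi$. On $\mathcal E$, we have $\widehat\theta_{\rm loc}(u)=\widehat\theta(u)$ whenever the right side of (16) is less than $C_2\delta$.

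Let $\mathcal E_1\in\mathcal G$ be the subset of $\mathcal E$ on which
$$\mathrm P(\Xi^a\le h\mid\mathcal G)>0,\qquad|\xi^\circ|\le\sigma/\sqrt K,\qquad\max_k(m-m_k)\le2\lambda m.$$
This event has high probability. For the first condition, use Lemma 1. For the other two, use Bernstein's inequality. Indeed, given the labels, $\xi_k^\circ$ is an average of bounded centered variables of variance at most $\lambda$, and both $1/\lambda$ and $\lambda m$ exceed a positive power of $n$.

Fix an outcome of $\mathcal G$ in $\mathcal E_1$. By the first condition, the remaining observations have a realization for which $\Xi^a\le h$. Apply (16) to that realization with $u=\sigma(v+\bar\xi)$. Since $\Phi$ depends only on $\mathcal G$, we obtain, for all $|v|\le H$,
$$|\Phi(v)-\theta_I^*|\le C_2\delta\wedge C(e_I+h)(1+\sqrt K|v|).$$
Therefore $\overline G(v)=G(\Phi(v))I\{|v|\le H\}$ satisfies
$$|\overline G(v)|\le C\Omega(1+\sqrt K|v|)^2,\qquad \sup_v|\overline G(v)|\le C\Omega KH^2.\tag{18}$$
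With high probability, $\mathcal E_1$ occurs and $G(\widetilde\theta)=\overline G(U-\bar\xi)$. The exceptional event contributes $O(Hn^{-10})$ to the weighted expectation. It remains to bound $\mathrm E\{w\overline G(U-\bar\xi)\mid\mathcal G\}$ on $\mathcal E_1$.

*Step 3: deconvolution.* By (22) below, this conditional expectation equals $\mathrm E\{\Psi(\bar\xi)\mid\mathcal G\}+O(n^{-10})$, where
$$\Psi(x)=\int\overline G(v)\prod_{k=1}^d\kappa_*(v_k+x_k)\,dv.$$
By (18) and (21), all derivatives of $\Psi$ up to order three are bounded by $C\Omega KH^3$.

Given $\mathcal G$, each $\bar\xi_k$ is a sum of $m_k$ independent centered variables bounded by $Cm^{-1/2}$. Its variance is $m_k/m=1-O(\delta)$. Replace the summands one at a time by normal variables with the same variance. Taylor's formula bounds the total change in the expectation of $\Psi$ by $C\Omega KH^3m^{-1/2}$. Increasing the variances from $m_k/m$ to one costs at most $C\Omega KH^3\delta$. Both errors are $o(\Omega)$ by (17).

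For a standard normal argument, (23) shows that the expectation of $\Psi$ is
$$\int\overline G(v/\sqrt K)\prod_{k=1}^d\kappa(v_k)\,dv.$$
This is $O(\Omega)$ by (18), because $\kappa$ has a finite second moment. ∎

For the next lemma, let $s>1$ and consider a fine cell $I'$ with $T'$ observations. Expectations of single observations are conditional on $Z\in I'$. Put
$$\Sigma=\mathrm E\{f(0)\boldsymbol W\boldsymbol W^T\},\qquad\Sigma(\vartheta)=\mathrm E\,\widehat\Sigma(\vartheta),\qquad S_0=\frac1{T'}\sum_i\boldsymbol W_i(\tau-I\{\epsilon_i\le0\}).$$
Since $s-1\le\gamma/2$, we have $1/T'\le Ch^2L^{\gamma/2}\log n$.

**Lemma 3** *Let $s>1$, and let $\vartheta$ be non-random with $x=|\vartheta-\theta_{I'}^*|+e_{I'}+h\le C\delta$. Then $\Sigma(\vartheta)=\Sigma+O(x^{s-1})$. With high probability, $|S_0|\le\delta$ and*
$$\mathcal N(\vartheta)-\theta_{I'}^*=\Sigma(\vartheta)^{-1}S_0+O(e_{I'}+x^s).\tag{19}$$
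*Furthermore, $|\mathrm E\,\mathcal N(\vartheta)-\theta_{I'}^*|\le C(e_{I'}+x^s)$.*

**Proof of Lemma 3)** Assumption A4 gives $f_-\le f(0)\le C_0$. Thus $\lambda_{\min}(\Sigma)\ge C_0^{-3}$ by (15). The residual at $\vartheta$ differs from $\epsilon$ by at most $Cx$. Expanding $F$ at zero gives
$$\Sigma(\vartheta)=\Sigma+O(x^{s-1}),\qquad \mathrm E\,\widehat S(\vartheta)=-\Sigma(\vartheta-\theta_{I'}^*)+O(e_{I'}+x^s).\tag{20}$$

Put $\eta=\delta\{\log n/(T'h)\}^{1/2}$. Since $h^{1/2}\le L^{-1}\le L^{-2\gamma}$ and $h^s=hL^{-\gamma}$,
$$\eta\le Ch^{3/2}L^{3\gamma/4}\log n\le ChL^{-5\gamma/4}\log n=o(h^s).$$

The summands of $\widehat\Sigma(\vartheta)$ have size and variance $O(1/h)$. Those of $\widehat S(\vartheta)-S_0$ are bounded and have variance $O(\delta)$. Bernstein's inequality therefore gives, with high probability,
$$\widehat\Sigma(\vartheta)=\Sigma(\vartheta)+O(\eta/\delta),\qquad \widehat S(\vartheta)=\mathrm E\,\widehat S(\vartheta)+S_0+O(\eta),\qquad |S_0|\le C(\log n/T')^{1/2}\le\delta.$$
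On this event, the eigenvalue condition in the definition of $\mathcal N$ holds and $\widehat S(\vartheta)=O(\delta)$. Hence
$$\mathcal N(\vartheta)=\vartheta+\Sigma(\vartheta)^{-1}\{\mathrm E\,\widehat S(\vartheta)+S_0\}+O(\eta).$$
Substituting (20) proves (19). The last claim follows because $\mathrm E\,S_0=0$ and both $\mathcal N(\vartheta)$ and $S_0$ are bounded. ∎

**Proof of Proposition 1)** Note that $N^{-\alpha}\sim h^{s/a}\sim\rho_n$. We write $I'$ for a fine cell, $T'$ for its sample size, and $I$ for the coarse cell containing it.

*Step 1: the first term of (4).* We claim that
$$|\mathcal N(\overline\theta)-\theta_{I'}^*|\le C(e_{I'}+R^a),\qquad\mathrm P(R>x)\le Ce^{-cT'x^2},$$
for a variable $R$ depending only on the observations in $I'$. For $s\le1$, this is Lemma 1.

For $s>1$, the bound $|F(t)-\tau|\le C_0|t|$ holds for all real $t$. It gives, for every $\vartheta$,
$$|\mathcal N(\vartheta)-\theta_{I'}^*|\le C\big(|\vartheta-\theta_{I'}^*|+e_{I'}+|\widehat S(\vartheta)-\mathrm E\,\widehat S(\vartheta)|\big).$$
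Apply Lemma 1 to $\overline\theta$, and apply Hoeffding's inequality conditionally on $\overline\theta$. This proves the claim.

*Step 2: the bias on good cells.* Call $I$ good if $e_I\le\delta$. On such a cell, Lemmas 1 and 2 show that $\overline\theta$ and $\widetilde\theta'$ are within $C\delta$ of $\theta_{I'}^*$ with high probability. Here we use
$$|\theta'-\theta_{I'}^*|\le C(|\theta-\theta_I^*|+e_I).$$

We first check that $\Pi_b$ in (4) leaves its argument unchanged with high probability. If $s\le1$, the argument has norm at most $CH\delta=ChL^{5\gamma/8}<b$.

If $s>1$, apply Lemma 3 conditionally on the two fits, which are independent of the third part of the sample. The two leading terms in (19) differ by $O(\delta^s)$, so
$$|\mathcal N(\widetilde\theta')-\mathcal N(\overline\theta)|\le C(\delta^s+e_{I'}).$$
As $s\le5/4$, we have $\delta^s\le hL^{-3\gamma/8}$. Also
$$e_{I'}\le n^{-1}+\delta L^{-(s-1)(\alpha-1/6)}\le ChL^{-5\gamma/12}.$$
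The argument of $\Pi_b$ thus has norm at most $ChL^{-\gamma/4}<b$.

The weight $w$ has mean one and is independent of $\mathcal N(\overline\theta)$. Consequently, on $I'$,
$$\mathrm E\,\widehat g-\theta_{I'}^*=\mathrm E\{wG(\widetilde\theta)\}+O(Hn^{-10}),\qquad\text{where }G(\theta)=\mathrm E\,\mathcal N(\theta')-\theta_{I'}^*.$$
The hypothesis of Lemma 2 holds with $\Omega=C\{(e_I+h)^{s/a}+e_{I'}\}$. This is immediate for $s\le1$, and follows from Lemma 3 for $s>1$. By Lemma 2 and (14), the $L_2$ norm of $\mathrm E\,\widehat g_j-g_j$ over the good cells is at most
$$C(h^{s/a}+N^{-\alpha})\le C\rho_n.$$

*Step 3: the bias on the other cells.* By (14) and Markov's inequality, these cells have total length at most $C(h/\delta)^6=CL^{-3\gamma}$. Step 1 and the definition of $\Pi_b$ give
$$|\mathrm E\,\widehat g-\theta_{I'}^*|\le C\{e_{I'}+(T')^{-a/2}+b\}.$$
Their contribution to the $L_2$ norm is therefore at most
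$$CN^{-\alpha}+CL^{-3\gamma/2}\{(T')^{-a/2}+b\}.$$
The second term is $O(hL^{-\gamma/2})$ if $s\le1$, and $O(hL^{-5\gamma/4}\sqrt{\log n})$ if $s>1$. In both cases it is $o(\rho_n)$. Together with Step 2, this proves $\|\mathrm E\,\widehat g_j-g_j\|\le C\rho_n$.

*Step 4: the fluctuation.* By Step 1, we can write $\mathcal N(\overline\theta)-\theta_{I'}^*=y_1+y_2$ on each fine cell, where $y_1$ is the projection onto a ball of radius $Ce_{I'}$ and
$$|y_2|\le CR^a\le C(T')^{-a/2}(1+\sqrt{T'}R).$$
Let $y_3$ be the second term of (4). Regard $y_1,y_2,y_3$ as piecewise polynomials, and let $\zeta_j$ be the $j$-th component of $y_2+y_3-\mathrm E(y_2+y_3)$. Then
$$\beta_j=\widehat g_j-g_j-\zeta_j=(\mathrm E\,\widehat g_j-g_j)+(y_1-\mathrm E\,y_1)_j,$$
which has norm at most $C\rho_n$ by Step 3 and (14).

The pieces of $y_2$ are independent over the fine cells. After centering, the inner product of $\phi$ with the piece on $I'$ is sub-Gaussian with variance parameter at most $C\|\phi\|_{L_2(I')}^2(T')^{-a}/N$. The pieces of $y_3$ are independent over the coarse cells, and their inner products with $\phi$ are bounded by $\|\phi\|_{L_2(I)}b/\sqrt L$.

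Multiply the moment generating functions within each family, and combine the two families by the Cauchy–Schwarz inequality. This gives (6) with $(T')^{-a}/N+b^2/L$ in place of $\nu^2$. That quantity is $O(1/n)$ if $s>1$, and $O(b^2/L)$ if $s\le1$. ∎

## S.2 Properties of the kernels

Define
$$\kappa(v)=\frac1{2\pi}\Big(\int\kappa_0(x)e^{ixv}dx\Big)^2.$$
By Plancherel's identity, $\kappa$ is an even probability density on the real line. Its characteristic function is $\kappa_0*\kappa_0$, which is supported in $[-1/2,1/2]$. Both $\kappa(0)$ and $\kappa(\pi)$ are positive, because $\cos(\pi x)>0$ on the support of $\kappa_0$. The function $\kappa$ is entire, and integration by parts gives, for every $j$,
$$|\kappa(v)|\le C_je^{|\operatorname{Im}v|/2}(1+|v|)^{-j}.$$

On the support of the integrand defining $\kappa_*$, we have $e^{x^2/2}\le e^{K/8}$. Differentiation and integration by parts introduce only further powers of $K$. Hence, for $0\le i\le3$ and every $j$,
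$$|\kappa_*^{(i)}(u)|\le C_je^K(1+|u|)^{-j}.\tag{21}$$
Since $e^K$ exceeds a positive power of $n$, Fourier inversion and (21) give
$$\int\kappa_*=1,\qquad\int|\kappa_*|\le Ce^K,\qquad\int_{|u|>e^K}|\kappa_*|=O(n^{-12}).\tag{22}$$
In particular, $|w|\le Ce^{2k_0K}=CH$. Comparing Fourier transforms shows that, for a standard normal variable $\mathcal Z$,
$$\mathrm E\,\kappa_*(v+\mathcal Z)=\sqrt K\,\kappa(\sqrt Kv).\tag{23}$$

The last lemma completes the proof of Theorem 2.

**Lemma 4** *In Step 3 of the proof of Theorem 2, suppose that $nB^2/L\le1/(72\log n)$ and that the cell $I$ contains at most $2n/L$ observations. Given the covariates, the even and odd mixtures in $I$ have total variation distance $O(n^{-2})$.*

**Proof of Lemma 4)** Here $\mathrm E_0$ is conditional on the covariates. Let $\mathcal R$ be the rectangle $|\operatorname{Re}v|\le V$, $|\operatorname{Im}v|\le6\log n$.

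Since $BV\to0$, each factor in (13) has real part at least $1/2$ on $\mathcal R$. Its modulus is therefore at most its real part plus $B^2(\operatorname{Im}v)^2$. The factors are independent, and their real parts have mean one. Thus, for $v\in\mathcal R$,
$$\mathrm E_0|\Lambda(v)|\le\exp\{72nB^2(\log n)^2/L\}\le n.$$

Let $\Lambda_e$ and $\Lambda_o$ be the sums of $\kappa(v)\Lambda(v)$ over the even and odd multiples of $\pi$ in $(-V,V)$. Since $\Lambda$ is a polynomial, the residue theorem gives
$$\Lambda_e-\Lambda_o=\frac1{2\pi i}\oint_{\partial\mathcal R}\frac{\kappa(v)\Lambda(v)}{\sin v}\,dv.$$
As $V$ is an odd multiple of $\pi/2$, we have $|\sin v|\ge ce^{|\operatorname{Im}v|}$ on $\partial\mathcal R$. Hence $|\kappa(v)/\sin v|$ is at most $Cn^{-3}(1+|v|)^{-2}$ on the horizontal sides, and at most $C_jV^{-j}$ on the vertical sides. Since $V$ exceeds a positive power of $n$, taking $j$ large yields
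$$\mathrm E_0|\Lambda_e-\Lambda_o|\le Cn^{-2}.$$

The likelihood ratios of the two mixtures are $\Lambda_e/\mathrm E_0\Lambda_e$ and $\Lambda_o/\mathrm E_0\Lambda_o$. The denominators are at least $\kappa(0)$ and $\kappa(\pi)$, respectively, and they differ by at most $Cn^{-2}$. The two likelihood ratios therefore have $L_1$ distance $O(n^{-2})$. ∎
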